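# Fisher Markets with Social Influence of Bounded Elasticity: A Tight Approximation Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Fisher market with social influence, a buyer's utility depends on her neighbors' bundles as well as her own. Competitive equilibria exist in these markets but are hard to compute. We determine how well they can be approximated with polynomially many queries, when utilities are concave and homogeneous in a buyer's own bundle and influence has bounded elasticity.

Suppose that the budget-weighted elasticity of the influence each buyer *exerts* is at most $\gamma$ times her budget. Then a form of *tâtonnement* clears the market exactly, respects every budget, and brings every buyer within a factor $(1+\gamma)(1+\varepsilon)$ of her optimal utility. The number of rounds is polynomial in the market size, $\gamma$, $1/\varepsilon$, and the inverse of the smallest budget share. If instead the influence each buyer *receives* has elasticity at most $\gamma$, the same factor is attainable with budgets enforced only in aggregate. This relaxed guarantee is $2+\varepsilon$ on every network when utilities are concave in the neighbors' bundles.

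For every $\gamma>0$, the factor $1+\gamma$ is optimal under both elasticity bounds. Any smaller constant requires $2^{\Omega(n^{1/3})}$ queries, even for $n$ buyers with equal budgets and utilities linear in their own bundles. For explicitly given utilities, beating $1+\gamma$ in polynomial time would solve Sink-of-Verifiable-Line on lines of length $T$ in time $T^{o(1)}$ times a polynomial.

## 1 Introduction

General equilibrium theory explains prices by two requirements: consumers buy what they like best among what they can afford, and markets clear. Arrow and Debreu (1954) proved that these requirements are compatible. In Fisher markets, where buyers bring money rather than goods, they can often be met efficiently too. When utilities are continuous, concave, and homogeneous (CCH), equilibria solve a convex program (Eisenberg and Gale, 1959; Eisenberg, 1961), and *tâtonnement* is a descent method on its dual (Cheung et al., 2013).

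These algorithmic results assume that buyers ignore one another. Yet a messaging service is worth more when one's friends use it, and a road is worth less when one's neighbors do. Chen and Teng (2011) showed that such effects make equilibrium computation PPAD-hard, even when utilities are linear in each buyer's own bundle.

Zhao, Goktas, and Greenwald (2023) asked whether the tractability of CCH Fisher markets survives social influence. They generalized the Eisenberg–Gale program to a pseudo-game among the buyers. They then gave two algorithms for utilities that are homogeneous in a buyer's own bundle and jointly concave in all bundles. However, those two hypotheses together force utilities to be independent of the neighbors' bundles (Proposition 1). So the question remains: what can an efficient price-adjustment process guarantee when influence is present, and perhaps strong?

In this paper, we answer this question in terms of the elasticity of influence. We call an outcome a *$c$-approximate competitive equilibrium* ($c$-CE) if the market clears, no buyer exceeds her budget, and no buyer can afford a bundle more than $c$ times as good as her own. A *pooled* $c$-CE requires only that total spending not exceed the total budget. The *reach* of a market bounds the influence that any buyer exerts per unit of her budget. Its *susceptibility* bounds the influence that any buyer receives.

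First, we give a *tâtonnement* process that comes arbitrarily close to the factor $1+\gamma$ (Theorem 1). It finds an approximate CE if the reach is at most $\gamma$, and a pooled one if the susceptibility is at most $\gamma$. It needs no Nash equilibrium oracle, no differentiability, and no monotonicity of the pseudo-game, and $\gamma$ need not be small. The number of rounds is polynomial, provided in the unpooled case that budgets are polynomially related. In particular, every Fisher market with Chen and Teng's linear influence and positive base values has an efficiently computable pooled $(2+\varepsilon)$-CE.

Next, we prove that $1+\gamma$ is the exact threshold for both problems. A smaller constant factor requires exponentially many queries (Theorem 2). This bound is unconditional, and it holds even if buyers need only be satisfied on average.

Finally, we obtain the same threshold for explicitly given utilities, assuming that Sink-of-Verifiable-Line is sufficiently hard (Theorem 3).

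**Related Work.** Datar (2025) studies learning in influence Fisher markets whose variational inequality is assumed to be monotone. Li et al. (2026) study the efficiency of markets with network externalities. We know of no earlier tight approximation ratio for market equilibrium with social influence.

Our $c$-CE is the demand-approximate equilibrium used by Garg, Tao, and Végh (2025). For concave utilities without influence, they show that maximizing Nash welfare gives $c=2$. Deligkas et al. (2026) derive PPAD-hardness for some $c>1$ in that setting from the PCP-for-PPAD conjecture. Like Garg, Tao, and Végh, we rely on Nash welfare. Here it need not be concave, and it serves as an approximate potential, much as in weighted congestion games (Hansknecht et al., 2014). Our price updates use the step-size rule of Garg and Könemann (2007).

The lower bound builds on Wald's (1945) game of naming the larger number. Feder et al. (2007) proved a related factor-two barrier for small-support equilibria of bimatrix games. Hidden paths in fixed-point problems go back to Hirsch et al. (1989), and Rubinstein (2016) encoded their vertices with error-correcting codes. Those constructions yield small constant gaps. The difficulty here is to lose nothing in the constant.

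## 2 Preliminaries

In this section, we define the markets, our two measures of influence, and approximate equilibria.

### 2.1 Notation

We write $x_i$ for the $i$th row of a matrix $X$, $\mathbf 1$ for the all-ones vector, and $\mathbb E_k$ for the uniform average over buyers $k$. Inequalities between vectors or matrices are entrywise.

### 2.2 Fisher Markets with Social Influence

An *influence Fisher market* has $n$ buyers and $m$ divisible goods, each in unit supply. Buyer $i$ has a budget $b_i>0$. We normalize $\sum_i b_i=1$ and set $\beta=\min_i b_i$. An allocation $X\in\mathbb R_+^{n\times m}$ is *feasible* if $\sum_i x_i\le\mathbf 1$. We let $\mathcal X$ be the set of *clearing* allocations, for which $\sum_i x_i=\mathbf 1$.

We write $u_i(z\mid X)$ for buyer $i$'s utility for the bundle $z\in\mathbb R^m_+$ when the others hold their bundles in $X$. It depends on $X$ only through the rows of her neighbors in a directed network. We abbreviate $u_i(X)=u_i(x_i\mid X)$, and assume the following throughout.

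**Assumption 1.** Each $u_i$ is continuous and nonnegative, and is concave and homogeneous of degree one in $z$. Moreover, $u_i(\mathbf 1\mid X)>0$ for all $X\in\mathcal X$.

Thus $u_i$ is superadditive and nondecreasing in $z$. The convergence theorems of Zhao et al. (2023) also assume joint concavity, which is too strong. (All proofs are in the appendix.)

**Proposition 1.** *Let $u(z,y)$ be continuous and jointly concave on a nonnegative orthant, and homogeneous of degree one in $z$. Then $u$ does not depend on $y$.*

We instead bound how quickly utility can fall when other buyers give up part of what they hold.

**Definition 1.** A market has *susceptibility* at most $\gamma$ if, for all $X,Y\in\mathcal X$ and $t\in(0,1]$ with $Y\ge tX$,
$$u_i(z\mid Y)\ge t^{\gamma}\,u_i(z\mid X)\quad\text{for all } i,z.$$
It has *reach* at most $\gamma$ if there are elasticities $\gamma_{ik}\ge0$, with $\sum_i b_i\gamma_{ik}\le\gamma b_k$ for all $k$, such that the following holds. For all $X,Y\in\mathcal X$ and $t\in(0,1]^n$ with $y_k\ge t_kx_k$ for all $k$,
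$$u_i(z\mid Y)\ge\prod_k t_k^{\gamma_{ik}}\;u_i(z\mid X)\quad\text{for all } i,z.$$

For example, let $u_i(z\mid X)=U_i(a_{i1}(X)z_1,\dots,a_{im}(X)z_m)$, where $U_i$ is an ordinary CCH utility, such as a linear, CES, or Leontief one. Then it suffices to check these inequalities for the weights $a_{ij}$.

- Weights that are polynomials of degree $d$ with nonnegative coefficients give susceptibility at most $d$. Chen and Teng's linear influence has $d=1$.
- Under linear influence with equal budgets, the reach is at most the largest number of buyers that any one buyer influences.
- Suppose budgets are equal and the network is $d$-regular. Let $a_{ij}=\prod_k f_{ijk}(x_k)^{\gamma/d}$, where $k$ ranges over $i$'s neighbors and each $f_{ijk}$ is positive, nondecreasing, and concave. Then reach and susceptibility are both at most $\gamma$.

**Definition 2.** Let $c\ge1$, $X\in\mathcal X$, and $p\in\mathbb R^m_+$, and suppose that for every buyer $i$,
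$$u_i(z\mid X)\le c\,u_i(X)\quad\text{whenever } p\cdot z\le b_i. \tag{1}$$
Then $(X,p)$ is a *$c$-CE* if $p\cdot x_i\le b_i$ for all $i$. It is a *pooled $c$-CE* if $p\cdot\mathbf 1\le1$.

Every $c$-CE is a pooled $c$-CE. At $c=1$ both are exact competitive equilibria, since (1) then forces $p\cdot x_i\ge b_i$ for all $i$.

A *value query* returns $u_i(z\mid X)$. A *demand query* returns a maximizer of $u_i(\cdot\mid X)$ over $i$'s budget set at given positive prices. We measure our algorithm in queries and arithmetic operations.

### 2.3 The Buyer Pseudo-game

In the *buyer pseudo-game* of Zhao et al. (2023), buyer $i$ maximizes $b_i\ln u_i$ subject to the shared supply constraint. The *exploitability* (Goktas and Greenwald, 2022) of $X\in\mathcal X$ is
$$\operatorname{ex}(X)=\max_{Z\in\mathcal X}\sum_i b_i\ln\frac{u_i(z_i\mid X)}{u_i(X)},$$
with $\operatorname{ex}(X)=\infty$ if some $u_i(X)=0$.

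**Lemma 1.** *If $(X,p)$ is a pooled $c$-CE, then $\operatorname{ex}(X)\le\ln c$.*

## 3 Computation of Approximate Equilibrium via Tâtonnement

Zhao et al. (2023) adjust prices in an outer loop and solve the buyers' game in an inner loop. We reverse this order. During a phase, holdings are frozen and prices move. Either the prices come to support the holdings, or the accumulated demands reveal a small reallocation that raises the log Nash welfare
$$\Phi(X)=\sum_i b_i\ln u_i(X).$$

To first order, a reallocation of size $\eta$ gains $c\eta$ from the goods that buyers receive. It loses $\eta$ from the goods they give up, and at most $\gamma\eta$ from lost influence. It is therefore an improvement when $c>1+\gamma$.

To treat both equilibrium notions together, we partition the buyers into *accounts*. Either each buyer has her own account, or all buyers share one. For an account $K$, let $x_K=\sum_{k\in K}x_k$ and $b_K=\sum_{k\in K}b_k$.

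**Algorithm 1 (Tâtonnement with Gradual Reallocation).**

**Inputs:** $\gamma\ge0$, $\varepsilon\in(0,1]$, and the accounts. **Outputs:** $X,p$.

Set $c=(1+\gamma)(1+\varepsilon)$, $\kappa=\varepsilon/12$, $\mu=\ln(2m)/\kappa$, and $\eta=\varepsilon\beta/(16(1+\gamma))$. Start from $x_i=b_i\mathbf 1$, and repeat the following *phase*.

1. Set $\pi=\mathbf 1$, $M=0$, and $\tilde z_i=0$, $\tilde r_i=0$ for all $i$.
2. While $M<\mu/\kappa$, perform a *round*:
   - Choose an account $K$ maximizing $\pi\cdot x_K/b_K$. Set $s=x_K/b_K$ and $p=\pi/(\pi\cdot s)$.
   - Query all demands at $p$, given $X$. If (1) holds for every buyer, **return** $(X,p)$.
   - Choose a buyer $i$ who violates (1). Let $d$ be her demand divided by $b_i$, and set $\alpha=\min\{\beta,1/\|d\|_\infty\}$.
   - Set $\pi_j\leftarrow\pi_j(1+\kappa\alpha d_j)(1-\kappa\alpha s_j)$ for all goods $j$.
   - Add $\alpha d$ to $\tilde z_i$, add $\alpha/b_K$ to $\tilde r_k$ for each $k\in K$, and add $\alpha$ to $M$.
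3. For all $i$, set $r_i=\dfrac{\tilde r_i+\mu}{M+\mu}$ and $z_i=\dfrac{(1-\kappa)\tilde z_i}{(1+\kappa)(M+\mu)}$. Then add the leftover $\sum_k r_kx_k-\sum_k z_k$ to $z_1$.
4. For all $i$, set $x_i\leftarrow(1-\eta r_i)x_i+\eta z_i$.

**Theorem 1.** *Under Assumption 1:*

1. *If the reach is at most $\gamma$, Algorithm 1 with individual accounts returns a $(1+\gamma)(1+\varepsilon)$-CE.*
2. *If the susceptibility is at most $\gamma$, Algorithm 1 with one account returns a pooled $(1+\gamma)(1+\varepsilon)$-CE.*

*In both cases, the number of rounds is*
$$O\!\left(\frac{(1+\gamma)\,m\ln(2m)\ln(2/\beta)}{\beta^2\varepsilon^4}\right),$$
*and each round uses $O(n)$ queries and $O(nm)$ arithmetic operations.*

In the pooled case, the dependence on $\beta$ can be removed.

**Corollary 1.** *Under Assumption 1, if the susceptibility is at most $\gamma$, a pooled $(1+\gamma+\varepsilon)$-CE can be computed with $\operatorname{poly}(n,m,\gamma,1/\varepsilon)$ queries and operations. If every $u_i(z\mid\cdot)$ is concave on $\mathcal X$, this gives a pooled $(2+\varepsilon)$-CE on every network.*

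The last hypothesis allows negative as well as positive externalities.

## 4 Hardness of Approximate Equilibrium via Pseudo-Games

We now show that the factor $1+\gamma$ cannot be improved. By Lemma 1, it suffices to rule out allocations of low exploitability.

Call a market *$\gamma$-standard* if it has $n$ buyers with equal budgets, $n^2$ goods, and utilities linear in $z$ with positive continuous weights, and its reach and susceptibility are both at most $\gamma$.

**Theorem 2.** *Fix $0<\varepsilon<\gamma$. For infinitely many $n$, there is a distribution over $\gamma$-standard markets with the following property. Any randomized algorithm that finds $X\in\mathcal X$ with $\operatorname{ex}(X)\le\ln(1+\gamma-\varepsilon)$ with probability at least $1/2$ needs $2^{\Omega(n^{1/3})}$ queries. This holds even if a query $(i,X)$ reveals the entire function $u_i(\cdot\mid X)$. In particular, the bound applies to finding a $(1+\gamma-\varepsilon)$-CE, pooled or not.*

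An instance $I$ of *Sink-of-Verifiable-Line* (SVL) consists of a string $\omega_0$, a length $T$ in binary, a successor circuit $S$, and a verifier circuit. For $t\le T$, the verifier is promised to accept $(\omega,t)$ exactly when $\omega=\omega_t:=S^t(\omega_0)$. The task is to find $\omega_T$. This problem underlies the cryptographic hardness of PPAD (Abbott et al., 2004; Bitansky et al., 2015).

**Theorem 3.** *Fix rationals $0<\varepsilon<\gamma$. SVL reduces, in time $2^{O(\sqrt{\log T})}\operatorname{poly}(|I|)$, to finding $X\in\mathcal X$ with $\operatorname{ex}(X)\le\ln(1+\gamma-\varepsilon)$ in a $\gamma$-standard market. The market's weights are given by a program that evaluates them in time polynomial in $n$ and the number of bits of precision.*

### 4.1 Overview

The market contains a hidden sequence of exponentially many *fashions*, each of which is a way of dividing all the goods among the buyers. A fashion's value is roughly $f^\gamma$, where $f$ is the fraction of current holdings devoted neither to it nor to a later fashion.

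However the buyers mix fashions, what they hold has average value at most about $\int_0^1f^\gamma\,df=1/(1+\gamma)$. A fashion later than nearly all their holdings has value about $1$. So they remain dissatisfied until the last fashion is found.

If all fashions were valuable at once, their goods would cover the market and this argument would fail. We therefore need switches that keep only a few fashions on. The switches must always include a late enough fashion, must reveal little about the future, and must add almost nothing to the elasticity. The following structure provides them.

### 4.2 Windows

Let $g=\gamma-\varepsilon/2$, and fix a rational $\delta\in(0,1/2]$ so small that
$$\frac{(1+g)\,e^{-2g\delta}}{(1+2\delta)(1+\delta)^{1+g}}>1+\gamma-\varepsilon. \tag{2}$$
Fashions are the integers in $[0,N)$.

**Definition 3.** A *$(\psi,\Lambda)$-system* assigns a set $W_q$ of fashions to each $q\in[1,N)$. We call $W_q$ and $[q-1,N)$ the two *windows* of $q$. We require that:

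1. Each fashion lies in at most $\Lambda$ of the sets $W_q$.
2. For every measure $w$ on $[0,N-1)$ of total mass greater than $\delta^2$, there is a $q\in[1,N)$ such that $w([q,N))\le\delta^2$ and both windows of $q$ have measure at least $\psi$.

**Lemma 2.**

1. *Let $N=2^\ell$, and let $W_q$ be the dyadic interval with midpoint $q$. This is a $(\delta^2/2,\ell)$-system.*
2. *Let $N=B^d$. If $B^e$ is the largest power of $B$ dividing $q$, let $q^+$ be the first multiple of $B^{e+1}$ after $q$. Then $W_q=[q-1,q^+)$ is a $(\delta^2/d,Bd)$-system.*

### 4.3 The Market

Given a $(\psi,\Lambda)$-system, let $\theta$ be the largest power of $1/2$ with
$$\ln\frac1\theta\ge\frac8\psi\max\left\{4,\ \frac{2g\ln(1/\delta)}{\gamma-g}\right\}. \tag{3}$$
Set
$$J=\left\lceil\frac{3\Lambda}{\theta\delta^2}\right\rceil,\qquad\tau=\frac1J,\qquad\lambda=\theta\tau.$$

Give the fashions distinct $D$-bit *labels*, and let $n\ge2D/\lambda^2$ be a prime. Let $h_v$ be the polynomial over $\mathbb F_n$, of degree less than $D$, whose coefficients are the bits of $v$'s label. The buyers are the elements of $\mathbb F_n$, with equal budgets and a complete network. The goods are the elements of $\mathbb F_n^2$. Fashion $v$ assigns to buyer $k$ the curve
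$$C_{k,v}=\{(a,h_v(a)+k):a\in\mathbb F_n\}.$$
For fixed $v$, these curves partition the goods.

For $y\in[0,1]^m$ and a set $C$ of goods, write $y(C)=\frac1n\sum_{j\in C}y_j$. Let $|y|=y(\mathbb F_n^2)$ and $\langle y\rangle=1+|y|$. Then $\mathbb E_k|x_k|\le1$ for feasible $X$, with equality on $\mathcal X$.

The following function measures the part of a bundle that is not devoted to fashions $q$ and later:
$$F_{k,q}(y)=\delta\langle y\rangle+\max\big\{|y'|:\ 0\le y'\le y,\ \ y'(C_{k,v})\le\tau\langle y\rangle\ \text{ for all }v\ge q\big\}.$$
It is at most $F^*(y):=\delta\langle y\rangle+|y|$. The next two functions detect holdings in a window $W$:
$$H_{k,W}(y)=\max_{R\subseteq W,\ |R|\le J}\Big[\sum_{v\in R}y(C_{k,v})+(J-|R|)\lambda\langle y\rangle\Big],$$
$$\chi_{k,W}(y)=\min\left\{1,\frac{\ln(H_{k,W}(y)/\theta)}{\ln(1/\theta)}\right\}.$$
Since $H_{k,W}\ge J\lambda=\theta$, we have $\chi_{k,W}\in[0,1]$.

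For feasible $X$, the *switches* are $\sigma_0(X)=1$ and, for $q\ge1$,
$$\sigma_q(X)=\min\left\{1,\ \tfrac8\psi\,\mathbb E_k\,\chi_{k,W_q}(x_k),\ \tfrac8\psi\,\mathbb E_k\,\chi_{k,[q-1,N)}(x_k)\right\}.$$
The value $A_q$ of fashion $q$, and an upper bound $G$ on all such values, are
$$A_q(X)=\delta^{2g(1-\sigma_q(X))}\prod_kF_{k,q}(x_k)^{g/n},\qquad G(X)=\prod_kF^*(x_k)^{g/n}.$$
Let $X^{-i}$ be $X$ with row $i$ set to zero. The utilities are
$$u_i(z\mid X)=\frac1n\sum_ja_{ij}(X)z_j,\qquad a_{ij}(X)=\max\Big\{\delta^gG(X^{-i}),\ \max_{q:\,j\in C_{i,q}}A_q(X^{-i})\Big\}. \tag{4}$$
If $X^{-i}$ is infeasible, we first scale each overallocated column down to sum to one. Queries at infeasible profiles therefore give no extra power.

**Lemma 3.** *This market is $\gamma$-standard.*

Fashion $v$ is *visible* for buyer $k$ if $x_k(C_{k,v})>\lambda\langle x_k\rangle$, and *heavy* for her if $x_k(C_{k,v})>\tau\langle x_k\rangle$. It is visible in $X$ if it is visible for some buyer. It is *on* if $\sigma_v(X)>1/2$.

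**Lemma 4.** *Let $X$ be feasible.*

1. *For each buyer $k$, fewer than $1/\lambda$ of the $2^D$ possible labels have visible curves, and the masses $x_k(C)$ of these curves sum to at most $\langle x_k\rangle$. Fewer than $J$ fashions are heavy for $k$.*
2. *If $q\ge1$ is on, then each of its windows contains a visible fashion. At most $3\Lambda/\theta$ fashions are on.*
3. *The values $F_{k,q}(x_k)$ and $H_{k,W}(x_k)$ are unchanged if fashions not visible for $k$ are omitted from their definitions. If $q$ is not on, then $A_q(X)\le\delta^gG(X)$.*

Both theorems rest on the next lemma.

**Lemma 5.** *If $X\in\mathcal X$ and $\operatorname{ex}(X)\le\ln(1+\gamma-\varepsilon)$, then the last fashion, $N-1$, is visible in $X$.*

## 5 Conclusion

We showed that in CCH influence Fisher markets, $1+\gamma$ is the threshold between polynomial and exponential query complexity. This holds for approximate equilibria under reach $\gamma$ and polynomially related budgets, and for pooled approximate equilibria under susceptibility $\gamma$. At $\gamma=0$, the result recovers the approximability of ordinary Fisher markets.

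Our hard markets use a complete network and non-concave weights. We do not know whether the factor $2$ in Corollary 1 is optimal for concave or linear influence, or whether sparse networks allow better factors. We also leave open whether beating $1+\gamma$ is PPAD-hard, and whether bounded susceptibility alone gives a constant factor with individual budgets.

## Appendix A: Preliminaries

We use the inequality
$$\ln(1+a)\ge a-a^2\qquad(|a|\le1/2). \tag{5}$$
The proof of Theorem 3 also uses the following result.

**Theorem 4** (Guruswami and Sudan, 1999). *Given $P\subseteq\mathbb F_n^2$, one can list in time $\operatorname{poly}(n)$ all polynomials of degree less than $D$ whose graphs contain more than $\sqrt{D|P|}$ points of $P$.*

## Appendix B: Omitted Proofs

### Proof of Proposition 1

Let $y,y'$ be strictly positive. Choose $t\in(0,1)$ with $ty'\le y$, and let $y''=(y-ty')/(1-t)$. Homogeneity gives $u(0,y'')=0$, so concavity gives
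$$u(z,y)\ge t\,u(z/t,y')+(1-t)\,u(0,y'')=u(z,y').$$
By symmetry, equality holds. Continuity extends it to the boundary. ∎

### Proof of Lemma 1

The bundle $b_i\mathbf 1$ is affordable, so $u_i(X)>0$. By (1) and homogeneity, $b_iu_i(z\mid X)/u_i(X)\le c\,p\cdot z$ for all $z$. Hence $\sum_ib_iu_i(z_i\mid X)/u_i(X)\le c$ for every $Z\in\mathcal X$. Now apply Jensen's inequality. ∎

### Proof of Theorem 1

In every round, $p\cdot x_{K'}\le b_{K'}$ for every account $K'$. So any returned pair is an equilibrium of the required kind, and it remains to bound the number of rounds.

In both cases, Definition 1 has the following consequence. Suppose $X,Y\in\mathcal X$ and $y_k\ge t_kx_k$ for all $k$, where $t\in(0,1]^n$ is constant on each account. Then for all strictly positive bundles $\zeta_i$,
$$\sum_ib_i\ln u_i(\zeta_i\mid Y)\ge\sum_ib_i\ln u_i(\zeta_i\mid X)+\gamma\sum_kb_k\ln t_k. \tag{6}$$

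*Length of a phase.* Suppose $X\in\mathcal X$ is strictly positive at the start of the phase. In each round, $\alpha d_j$ and $\alpha s_j$ lie in $[0,1]$, so $\pi$ stays positive. A demand exhausts the buyer's budget, so $p\cdot d=p\cdot s=1$. Hence $\sum_j\pi_j$ never increases, and $\pi_j\le m$ throughout.

Let $\bar d=\sum\alpha d$ and $\bar s=\sum\alpha s$, summed over the rounds so far. By (5),
$$\kappa(1-\kappa)\bar d_j-\kappa(1+\kappa)\bar s_j\le\ln\pi_j\le\ln m.$$
Therefore
$$(1-\kappa)\,\bar d\le(1+\kappa)(\bar s+\mu\mathbf 1). \tag{7}$$

We always have $M\le2\mu/\kappa$ and $\bar s_j\le M/\beta$. At most $M/\beta$ rounds have $\alpha=\beta$. Every other completed round adds $1$ to some coordinate of $\bar d$, so by (7) there are at most $2m(M/\beta+\mu)$ of them. A phase thus has $O(m\ln(2m)/(\beta\varepsilon^2))$ rounds.

*The reallocation.* Suppose the phase ends without returning. By construction,
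$$\sum_i\tilde z_i=\bar d,\qquad\sum_k\tilde r_kx_k=\bar s,\qquad\sum_kb_k\tilde r_k=M.$$
So $\sum_kb_kr_k=1$ and $\sum_kr_kx_k=(\bar s+\mu\mathbf 1)/(M+\mu)$. By (7), the leftover in Step 3 is nonnegative. Also, $r$ is constant on accounts, and $\eta r_k\le\eta/\beta\le1/16$. Hence the new allocation $X'$ is strictly positive and lies in $\mathcal X$.

In each round, the chosen buyer has $b_iu_i(d\mid X)/u_i(X)>c$. Superadditivity and $M\ge\mu/\kappa$ give
$$\sum_ib_i\frac{u_i(z_i\mid X)}{u_i(X)}\ge c\,\frac{1-\kappa}{1+\kappa}\cdot\frac M{M+\mu}\ge c(1-3\kappa)\ge c',$$
where $c'=(1+\gamma)(1+\varepsilon/2)$. Choose numbers $0\le\rho_i\le u_i(z_i\mid X)/u_i(X)$ with $\sum_ib_i\rho_i=c'$. Then $\rho_i\le c'/\beta$, so $\eta\rho_i\le1/2$. By superadditivity,
$$u_i(x_i'\mid X)\ge(1-\eta r_i+\eta\rho_i)\,u_i(X).$$

*Progress.* Apply (6) with $t_k=1-\eta r_k$ and $\zeta_i=x_i'$, and then apply (5). Since $\sum_kb_kr_k^2\le1/\beta$ and $\sum_ib_i\rho_i^2\le c'^2/\beta$,
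$$\begin{aligned}
\Phi(X')-\Phi(X)&\ge\sum_ib_i\ln\big(1+\eta(\rho_i-r_i)\big)+\gamma\sum_kb_k\ln(1-\eta r_k)\\
&\ge\eta(c'-1-\gamma)-\eta^2\,\frac{1+\gamma+c'^2}{\beta}\\
&\ge\frac{\eta(1+\gamma)\varepsilon}2-\frac{4\eta^2(1+\gamma)^2}\beta=\frac{\varepsilon^2\beta}{64}.
\end{aligned}$$

The initial allocation $X^0$ satisfies $X^0\ge\beta X$ for every $X\in\mathcal X$. So (6) and homogeneity give $\Phi(X)-\Phi(X^0)\le(1+\gamma)\ln(1/\beta)$ for every iterate $X$. There are therefore at most $1+64(1+\gamma)\ln(1/\beta)/(\varepsilon^2\beta)$ phases. ∎

### Proof of Corollary 1

We may assume $\varepsilon\le1$. Let $\varepsilon'=\varepsilon/(3(1+\gamma))$. Run Algorithm 1 with accuracy $\varepsilon'$ and budgets $b_i'=(b_i+\varepsilon'/n)/(1+\varepsilon')$, each of which is at least $\varepsilon'/(2n)$. Susceptibility does not depend on budgets, and demands scale linearly with them. Since $b_i\le(1+\varepsilon')b_i'$, the output is a pooled equilibrium for the original budgets, with factor $(1+\gamma)(1+\varepsilon')^2\le1+\gamma+\varepsilon$.

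If $X,Y\in\mathcal X$ and $Y\ge tX$, then $Y=tX+(1-t)X''$ for some $X''\in\mathcal X$. So nonnegativity and concavity of $u_i(z\mid\cdot)$ imply susceptibility at most $1$. ∎

### Proof of Lemma 2

Given $w$, let $a$ be the largest fashion with $w([a,N))>\delta^2$. Then $a\le N-2$, and every $q>a$ has $w([q,N))\le\delta^2$.

(1) Each fashion lies in $\ell$ dyadic intervals of length at least two. Let $a'$ be the largest fashion with $w([a',N))>\delta^2/2$. Then $a\le a'\le N-2$ and $w([a,a'])>\delta^2/2$. Let $W_q$ be the smallest dyadic interval containing $a$ and $a'+1$. Its midpoint satisfies $a<q\le a'+1$. The two windows of $q$ contain $[a,a']$ and $[a',N)$, respectively.

(2) If $v\in W_q$, then either $q=v+1$, or, for some $e<d$, $q$ is one of $B-1$ multiples of $B^e$ in the aligned block of length $B^{e+1}$ that contains $v$. So $v$ lies in at most $Bd$ sets $W_q$.

Start from $q=a+1$ and repeatedly replace $q$ by $q^+$ until $N$ is reached. The exponent $e$ increases at each step. We obtain at most $d$ sets $W_q$, all with $q>a$, that cover $[a,N)$. One of them has measure at least $\delta^2/d$, and it is contained in $[q-1,N)$. ∎

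### Proof of Lemma 3

The functions $F_{k,q}$, $F^*$, and $H_{k,W}$ are positive, continuous, and piecewise linear. So the weights are positive and continuous.

Call $f$ *regular* if $f(\hat y)\ge tf(y)$ whenever $\hat y\ge ty$ and $t\in(0,1]$. Affine functions with nonnegative coefficients are regular, and so are their maxima. This covers $\langle\cdot\rangle$, $F^*$, and $H_{k,W}$. If $y'$ is feasible in the program defining $F_{k,q}(y)$, then $ty'$ is feasible in the one defining $F_{k,q}(\hat y)$. So $F_{k,q}$ is regular too.

Now let $X,Y$ be feasible with $y_k\ge t_kx_k$, and put $E=\mathbb E_k\ln(1/t_k)$. Regularity of $H_{k,W}$ gives
$$\sigma_q(Y)\ge\sigma_q(X)-\frac{8E}{\psi\ln(1/\theta)}.$$
Hence, by (3),
$$\ln A_q(Y)-\ln A_q(X)\ge-\left(g+\frac{16g\ln(1/\delta)}{\psi\ln(1/\theta)}\right)E\ge-\gamma E.$$
The same bound holds for $G$. It is preserved by zeroing row $i$ and by taking maxima. Thus Definition 1 holds with $\gamma_{ik}=\gamma/n$, and reach and susceptibility are both at most $\gamma$. ∎

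Taking all $t_k=1$ also shows that $A_q$ and $G$ are nondecreasing on feasible allocations.

### Proof of Lemma 4

(1) Fix $k$ and let $y=x_k$. Curves with distinct labels share fewer than $D$ goods. By inclusion–exclusion, the masses of any $2/\lambda$ or fewer curves sum to at most
$$|y|+\frac12\cdot\frac4{\lambda^2}\cdot\frac Dn\le\langle y\rangle.$$
Any $\lceil1/\lambda\rceil$ visible curves would violate this bound. So there are fewer than $1/\lambda$ visible curves, and the bound applies to all of them together. Heavy fashions are visible, so there are fewer than $1/\tau=J$ of them.

(2) Let $V_{k,W}$ be the sum of $x_k(C_{k,v})$ over the fashions $v\in W$ visible for $k$. Then $H_{k,W}(x_k)\le\theta\langle x_k\rangle+V_{k,W}$. Since $\ln a\le a-1$ and $\mathbb E_k|x_k|\le1$,
$$\mathbb E_k\,\chi_{k,W}(x_k)\le\frac{1+\mathbb E_kV_{k,W}/\theta}{\ln(1/\theta)}.$$
If $q\ge1$ is on and $W$ is one of its windows, the left side exceeds $\psi/16$. As $\ln(1/\theta)\ge32/\psi$, we get $\mathbb E_kV_{k,W}>\theta$. In particular, $W$ contains a visible fashion.

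By part (1), $\sum_q\mathbb E_kV_{k,W_q}\le\Lambda\,\mathbb E_k\langle x_k\rangle\le2\Lambda$. So at most $1+2\Lambda/\theta\le3\Lambda/\theta$ fashions are on.

(3) In $F_{k,q}$, the constraint of a fashion that is not heavy follows from $y'\le y$. In $H_{k,W}$, removing an invisible fashion from $R$ does not lower the objective. The last claim follows from $\sigma_q\le1/2$ and $F_{k,q}\le F^*$. ∎

### Proof of Lemma 5

Suppose $N-1$ is not visible in $X$. Write $G=G(X)$ and $F_k^*=F^*(x_k)$. We bound the buyers' utilities from above, and then exhibit a good deviation.

*Step 1: What the buyers hold.* Let $q_1<\dots<q_L$ be the fashions that are on at $X$. By Lemma 4, $L\tau\le\delta^2$.

For buyer $k$, let $P_{k,t}$ be the set of goods $j$ for which $t$ is the largest index with $j\in C_{k,q_t}$. Let $P_{k,0}$ contain the remaining goods. Define a probability vector by
$$\nu_{k,0}=\frac{x_k(P_{k,0})+\delta\langle x_k\rangle}{F_k^*},\qquad\nu_{k,t}=\frac{x_k(P_{k,t})}{F_k^*}\quad(1\le t\le L).$$
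Let $\nu_t=\mathbb E_k\nu_{k,t}$ and $f_t=\big(\delta+\sum_{t'<t}\nu_{t'}\big)^g$. Thus $\delta^g=f_0\le f_1\le\dots\le f_L$.

Any $y'$ that is feasible in the program for $F_{k,q_t}(x_k)$ has mass at most $L\tau\langle x_k\rangle\le\delta F_k^*$ on the union of the curves $C_{k,q_{t'}}$ with $t'\ge t$. Therefore
$$\frac{F_{k,q_t}(x_k)}{F_k^*}\le\delta+\sum_{t'<t}\nu_{k,t'}.$$
By the AM–GM inequality, $A_{q_t}(X)\le Gf_t$. Fashions that are not on have $A_q(X)\le Gf_0$. Since $A_q$ and $G$ are nondecreasing, $a_{kj}(X)\le Gf_t$ for all $j\in P_{k,t}$. Hence
$$u_k(X)\le G\,F_k^*\sum_t\nu_{k,t}f_t.$$

Take geometric means over $k$, and apply AM–GM to each of the last two factors. We have $\mathbb E_kF_k^*=1+2\delta$, and $\sum_t\nu_tf_t$ is a lower Riemann sum for $\int_0^1(\delta+a)^g\,da$. So
$$\prod_ku_k(X)^{1/n}\le G\,\frac{(1+2\delta)(1+\delta)^{1+g}}{1+g}. \tag{8}$$

*Step 2: A late fashion is fully on.* Let $w_k(v)=x_k(C_{k,v})/\langle x_k\rangle$ if $v$ is heavy for $k$, and $w_k(v)=0$ otherwise. By Lemma 4, each $w_k$ has total mass at most $1$. Let $w=\mathbb E_kw_k$, so that $w(N-1)=0$.

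If $w$ has total mass at most $\delta^2$, take $q=0$. Otherwise take $q$ from Definition 3. In both cases, $w([q,N))\le\delta^2$. We claim that $\sigma_q(X^{-i})=1$ for every $i$.

This is immediate for $q=0$. Otherwise, let $W$ be a window of $q$. Since $w(W)\ge\psi$, at least a $\psi/2$ fraction of the buyers have $w_k(W)\ge\psi/2$. For such a buyer, take $R$ to be her heavy fashions in $W$. This gives
$$H_{k,W}(x_k)\ge\psi/2\ge e^{-16/\psi}\ge\sqrt\theta,$$
so $\chi_{k,W}(x_k)\ge1/2$. Thus $\mathbb E_k\chi_{k,W}(x_k)\ge\psi/4$. Zeroing row $i$ lowers this average by at most $1/n\le\theta\le\psi/8$, which proves the claim.

*Step 3: That fashion is valuable.* Remove from $x_k$ all goods on the curves of her heavy fashions $v\ge q$. The result is feasible in the program for $F_{k,q}(x_k)$, so
$$F_k^*-F_{k,q}(x_k)\le\langle x_k\rangle\,w_k([q,N)).$$
Since $F_{k,q}(x_k)\ge\delta\langle x_k\rangle$, we get $\ln\big(F_k^*/F_{k,q}(x_k)\big)\le w_k([q,N))/\delta$. Averaging over $k$ gives
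$$\prod_kF_{k,q}(x_k)^{g/n}\ge Ge^{-g\delta}.$$

Zeroing row $i$ replaces $F_{i,q}(x_i)\le3n$ by $\delta$. This multiplies the product by at least $(\delta/(3n))^{g/n}\ge e^{-g\delta}$, because $n\ge\delta^{-4}$ and $\delta\le1/2$. Hence $A_q(X^{-i})\ge Ge^{-2g\delta}$.

Let $z_i$ be the indicator vector of $C_{i,q}$. Then $Z\in\mathcal X$, and $u_i(z_i\mid X)\ge Ge^{-2g\delta}$ for all $i$. Together with (8) and (2), this gives $\operatorname{ex}(X)>\ln(1+\gamma-\varepsilon)$. ∎

### Proof of Theorem 2

Use the first system of Lemma 2, with $N=2^\ell$. Give fashion $v$ the label $(v,\omega_v)$, where the $\omega_v$ are independent uniform $\ell$-bit strings. Then $D=2\ell$, $\theta$ is a constant, and $\lambda=\Theta(1/\ell)$. The smallest admissible prime is $n=\Theta(\ell^3)$.

It suffices to consider a deterministic algorithm that makes $Q\le2^{\ell/2}$ queries. A query for buyer $i$ is evaluated at the feasible profile $X^{-i}$. We treat the output allocation as the profile of query $Q+1$.

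Consider a simulated run in which query $t$ is answered using only the fashions $v<t$ in the definitions of $F$ and $H$, and only the fashions $q\le t$ in (4). In this run, the answer to query $t$ depends only on $\omega_0,\dots,\omega_t$. So query $t$ itself depends only on $\omega_0,\dots,\omega_{t-1}$.

Call query $t$ *lucky* if some fashion $v\ge t$ is visible in its profile. By Lemma 4(1), the profile determines a list of fewer than $n/\lambda$ labels with visible curves. Each listed label with index $v\ge t$ is correct with probability $2^{-\ell}$. So the probability that any query is lucky is at most $(Q+1)(n/\lambda)2^{-\ell}=o(1)$.

Suppose query $t$ is not lucky. By Lemma 4(2), applied to the window $[q-1,N)$, every fashion $q$ that is on satisfies $q\le t$. By Lemma 4(3), the simulated answer is then the true answer.

Thus, with probability $1-o(1)$, the simulated and true runs coincide, and $N-1$ is not visible in the output. By Lemma 5, the algorithm then fails. Finally, $2^{\ell/2}=2^{\Omega(n^{1/3})}$. ∎

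### Proof of Theorem 3

Let $d=\lceil\sqrt{\log_2(T+1)}\rceil$, $B=2^d$, and $N=B^d>T$. Use the second system of Lemma 2. Extend the line by setting $\omega_t=\omega_T$ for $t>T$.

The label of $v$ consists of $v$, $\omega_v$, and the strings $\omega_q$ for all $q\le v$ with $v\in W_q$. We pad labels to a common length $D=O(Bd\,|I|)$. The SVL verifier decides whether a given string is the label of a fashion.

Here $1/\psi=O(d)$, so $1/\theta$ and $1/\lambda$ are $2^{O(d)}$. Let $n$ be the smallest prime with $n\ge8D/\lambda^3$. Then $n=2^{O(d)}|I|$.

*Finding the visible fashions.* Given $y=x_k$, let $P=\{j:y_j\ge\lambda\langle y\rangle/2\}$. Then $|P|\le2n/\lambda$. Since $y_j\le1$, a visible curve contains more than $\lambda n/2\ge\sqrt{D|P|}$ points of $P$. Theorem 4 lists all such curves. We subtract $k$ from each polynomial, verify the labels, and compute the masses.

*Finding the fashions that are on.* The label of fashion $0$ is known. By Lemma 4(2), every other fashion $q$ that is on has a visible $v\in W_q$. There are at most $Bd$ such $q$ for each $v$, and their labels can be computed from that of $v$:

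- If $q=v+1$, then $\omega_q$ follows from $\omega_v$. Any $q'\le v$ with $q\in W_{q'}$ also has $v\in W_{q'}$. So the remaining strings in $q$'s label appear in $v$'s label.
- If $q\le v$, then $\omega_q$ is in $v$'s label. Suppose $q'<q$ and $q\in W_{q'}$. Then $q$ lies strictly between $q'$ and $(q')^+$, so its exponent $e$ is at most that of $q'$. Hence $q^+\le(q')^+$, and $v\in W_{q'}$. So $\omega_{q'}$ is in $v$'s label too.

*Evaluating the weights.* We apply these two steps to $X^{-i}$. By Lemma 4(3), each $F_{k,q}$ is given by a linear program of polynomial size, and each $H_{k,W}$ is found by sorting the masses of the visible fashions. In (4), only the candidates $q$ found above matter. The remaining operations are sums, products, minima, maxima, logarithms, and powers. So the weights can be evaluated in time polynomial in $n$ and the precision.

*Recovering the sink.* By Lemma 3, the market is $\gamma$-standard. By Lemma 5, fashion $N-1$ is visible in any $X\in\mathcal X$ with $\operatorname{ex}(X)\le\ln(1+\gamma-\varepsilon)$. Decoding $X$ yields its label, which contains $\omega_{N-1}=\omega_T$. ∎
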